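# Two extra layers let sigmoid networks with unrestricted weights replace fixed-depth ReLU networks at polynomial size

Claude

*Autonomous unpublished manuscript*

## Introduction

Approximation results for Rectified Linear Unit (ReLU)-networks carry over to other activation functions σ because each ReLU-neuron can be replaced by a small σ-network whose architecture does not depend on the accuracy; see [Rossmannek, 2024] and [Zhang et al., 2024]. For the softplus and its relatives, the replacement is a single neuron. For the logistic sigmoid and the hyperbolic tangent, it has two hidden layers, so that $L$ hidden layers become $2L$. A constant factor in the depth matters, since removing even one layer from a ReLU-network can cost exponential width [Safran, 2026]. Whether the factors in this replacement are best possible is left open in [Zhang et al., 2024].

In this note, I show that the doubling is unnecessary for these sigmoids once a polynomial increase in width is allowed. Every ReLU-network with $L$ hidden layers and width $N$ is a limit of sigmoid networks with $L+2$ hidden layers and width $3(N+1)^{3L}$. This is polynomial in $N$ for fixed $L$. With $(1+\alpha)L+2$ hidden layers, for any fixed $\alpha>0$, the width is a polynomial in $N$ that does not depend on $L$. As in the two works above, the architecture is independent of the accuracy and the weights are unrestricted. The proof uses the exponential tails of σ, and some such condition is needed. I give a bounded, discontinuous activation function from the class of [Zhang et al., 2024] for which $2L-1$ hidden layers do not suffice at polynomial size, whatever the weights. Hence, the depth factor two is optimal for that class as a whole.

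The problem is to control depth and size together. If the width may depend on the accuracy, then the universal approximation theorem preserves the depth. If the width may be arbitrarily large, then one can first flatten the ReLU-network to two hidden layers [Brunck et al., 2026]. The closest analogue that I know concerns Boolean circuits, where $L$ layers of threshold gates with large weights can be simulated by $L+1$ layers of majority gates, rather than the $2L$ obtained gate by gate [Goldmann et al., 1992].

My construction also treats the network as a whole, but by a different mechanism, which combines two known ideas. One is that ReLU-networks are tropical limits of rational functions [Zhang et al., 2018], [Calafiore et al., 2020]. The other is the use of power sums and of Ben-Or's interpolation trick in shallow arithmetic circuits [Shpilka and Wigderson, 2001]. For the lower bound, I borrow from [Safran, 2026] the idea of freezing a layer near a suitable point of an $\ell^1$-sphere, and I apply it to a tree in the spirit of [Håstad, 1986].

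## Result

I use the notation of [Rossmannek, 2024]. For an architecture $\mathcal A=(a_0,\dots,a_{L+1})$ with $L\ge1$, the set $\mathcal N_\sigma(\mathcal A)$ consists of the σ-networks $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ with arbitrary affine maps $A_\ell\colon\mathbb R^{a_{\ell-1}}\to\mathbb R^{a_\ell}$. Such a network has $L$ hidden layers. Its width is $\max_\ell a_\ell$, input and output included. Closures refer to uniform convergence on compact sets.

**Assumption 1.** The function $\sigma\colon\mathbb R\to\mathbb R$ (i) is bounded and has two different limits at $\pm\infty$; and (ii) the closure of $\mathcal N_\sigma(1,1,1)$ contains the exponential function.

Condition (ii) holds whenever a rescaled tail of σ converges to the exponential. As $R\to\infty$, the logistic sigmoid satisfies $e^R\sigma(x-R)\to e^x$, and the Gaussian distribution function satisfies $\sigma(x/R-R)/\sigma(-R)\to e^x$. Thus, these two functions are covered, as are their affine transforms, the hyperbolic tangent and the error function.

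**Proposition 2.** *Let σ satisfy Assumption 1, and let $\mathcal A$ have $L$ hidden layers and width at most $N$. There is an architecture $\mathcal B$ with $L+2$ hidden layers and width at most $3(N+1)^{3L}$ such that the closure of $\mathcal N_\sigma(\mathcal B)$ contains $\mathcal N_{\mathrm{ReLU}}(\mathcal A)$.*

The usual replacement spends one layer on finding out whether a neuron is active and another on acting upon it. Here, both tasks are postponed and then carried out for all neurons at once. Up to a small margin, the state of each neuron is the sign of a polynomial in exponentials of the input. Near one particular point, all these polynomials can be evaluated to high order with one σ-layer per ReLU-layer. Their values far from that point are then recovered by extrapolation, which is linear and costs no layer.

Cutting a deep network into blocks gives the general transfer result.

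**Theorem 3.** *Let σ satisfy Assumption 1, and let $k\ge1$ be an integer. Suppose a* ReLU*-network $\phi$ with $L$ hidden layers and width at most $N$ satisfies $\sup_{x\in K}\|f(x)-\phi(x)\|<\varepsilon$ for a function $f$ on a compact set $K$. Then, the same bound is achieved by a σ-network with*

$$L+2\lceil L/k\rceil\ \text{ hidden layers and width at most }\ 3(N+1)^{3k}.$$

*Its architecture depends only on $k$ and on the architecture of $\phi$.*

The choices $k=L$ and $k=\lceil 2/\alpha\rceil$ yield the two statements in the introduction. The depth is smaller than $2L$ as soon as $k=L\ge3$. The exponent in the width does not depend on the input dimension, and the weights of $\phi$ may be arbitrary real numbers. The construction works with numbers that are exponentially large in the inverse accuracy, so this is a statement about capacity and not a numerical method.

**Remark 4.** ReLU can be replaced by any continuous polynomial spline with finitely many knots. For a fixed spline and fixed $L$, one obtains $L+3$ hidden layers and a width polynomial in $N$. Indeed, let $\mathcal P_0$ be the polynomials on $K$, and let $\mathcal P_\ell$ be the span of all $a$ and $|a|$ with $a\in\mathcal P_{\ell-1}$. The identities $|a||b|=|ab|$ and $a|b|=|(a+c)b|-c|b|$, where $c\ge\sup_K|a|$, show inductively that each $\mathcal P_\ell$ is an algebra. A spline has the form $p_0(u)+\sum_ip_i(u)|u-t_i|$ with polynomials $p_i$. Multiplying out therefore turns a spline network into a ReLU-network with $L$ hidden layers and polynomial width whose inputs are monomials of bounded degree. One more layer provides these monomials, by (1) below.

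Condition (ii) cannot be dropped. The function

$$\sigma_0(x)=\mathbf 1_{(0,\infty)}(x)+\frac1{1+x^2}$$

satisfies condition (i) and has a non-vanishing second derivative at some point. By [Zhang et al., 2024, Theorem 1], these properties imply that every ReLU-network is a limit of $\sigma_0$-networks with twice as many hidden layers and three times the width. Not one of these layers can be saved at polynomial cost.

**Theorem 5.** *Let $n,L\ge1$ and $d=(n+1)^L$. There is a* ReLU*-network $F\colon\mathbb R^d\to\mathbb R$ with $L$ hidden layers and width $2d$ with the following property. If $F$ is a pointwise limit on $(-1,1)^d$ of $\sigma_0$-networks of one architecture with fewer than $2L$ hidden layers, then this architecture has at least $2^{n/(2L)}/(5(n+1))$ hidden neurons.*

I do not know whether $L+2$ is optimal for the logistic sigmoid, whether its depth factor can be lowered at a constant factor in width, or on which side the arctangent falls.

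*Proof of Proposition 2 and Theorem 3.* If two sequences of functions converge uniformly on compact sets to continuous limits, then so do their compositions. To deduce Theorem 3, write $\phi$ as a composition of $\lceil L/k\rceil$ ReLU-networks with at most $k$ hidden layers each, apply Proposition 2 to each of them, and merge adjacent affine maps.

We turn to Proposition 2. After an affine change of σ, its limits are $0$ at $-\infty$ and $1$ at $\infty$. Let $C=\sup|\sigma|\ge1$. Call a network *exponential* if each hidden neuron applies either the exponential function or the identity. For every $m\ge 1$,

$$y_1\cdots y_m=\lim_{\theta\to0}\theta^{-m}\prod_{i=1}^m\left(e^{\theta y_i}-1\right)\tag{1}$$

uniformly on compact sets. Expanded, the right-hand side is an exponential network with one hidden layer of at most $2^m$ neurons. The case $m=1$ and condition (ii) put the identity in the closure of $\mathcal N_\sigma(1,1,1)$. Hence, every exponential network is a limit of σ-networks of the same architecture.

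Let $n=N+1$. We treat the output coordinates in parallel, so it suffices to approximate a scalar network $\phi$ with hidden layers of at most $3n^{3L-1}$ neurons. Padding with idle neurons then gives an architecture that depends only on $\mathcal A$. Fix a compact set $K$ and $\delta>0$.

*Step 1: unfolding.* Pad each hidden layer of $\phi$ to $n$ neurons, one of which is constantly $1$ and supplies the biases of the next layer. Then, the pre-activations $y^1_i$ of the first layer are affine in $x$, the later ones satisfy $y_i^{\ell+1}=\sum_{j=1}^n w^\ell_{ij}\mathrm{ReLU}(y^\ell_j)$, and $\phi=y_1^{L+1}$.

Consider the complete $n$-ary tree with leaves at level $1$ and root at level $L+1$. We attach a function $z_v$ to each node $v$, starting with $\phi$ at the root. If $z_v=a\,y_i^{\ell+1}$ with $a\ge0$, then the $j$-th child $c$ of $v$ receives $z_c=a|w_{ij}^\ell|\,y_j^\ell$ and a sign $s_c\in\{\pm1\}$ with $w^\ell_{ij}=s_c|w^\ell_{ij}|$. The leaves carry affine functions. By positive homogeneity of ReLU, every other node satisfies

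$$z_v=\sum_c s_c\,\mathrm{ReLU}(z_c).\tag{2}$$

Here and below, $c$ runs over the children of $v$. The set $V$ of nodes other than the root has at most $T=2n^L$ elements.

For $\gamma\in\mathbb R^V$, let

$$\Phi(x,\gamma)=\sum_{w\text{ leaf}}z_w(x)\prod_{v}s_v\gamma_v,$$

where the product runs over the $L$ nodes of $V$ on the path from $w$ to the root. Suppose that, for all $v\in V$,

$$|\gamma_v|\le C\qquad\text{and}\qquad|\gamma_vz_v(x)-\mathrm{ReLU}(z_v(x))|\le2C\delta.\tag{3}$$

The number $\Phi(x,\gamma)$ is the value at the root of the recursion $\hat z_v=\sum_cs_c\gamma_c\hat z_c$, started from $\hat z_w=z_w$ at the leaves. By (2) and (3), we have $|\hat z_v-z_v|\le\sum_c(C|\hat z_c-z_c|+2C\delta)$. Therefore,

$$|\Phi(x,\gamma)-\phi(x)|\le2C^LT\delta.\tag{4}$$

*Step 2: polynomials with the right signs.* Let $\Lambda=T/\delta$. For $v\in V$, we define functions $P_v$ and $Q_v$ of $(t,x)$. At a leaf, let $P_v=1+t(e^{\Lambda z_v}-1)$ and $Q_v=1$. At the other nodes, let

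$$P_v=\prod_{s_c=1}\frac{P_c+Q_c}2\prod_{s_c=-1}Q_c,\qquad Q_v=\prod_{s_c=1}Q_c\prod_{s_c=-1}\frac{P_c+Q_c}2.$$

By induction, these functions are continuous, are positive for $t\in[0,1]$, and equal $1$ at $t=0$. At level $\ell$, they are polynomials in $t$ of degree at most $n^{\ell-1}$. Thus, all degrees are at most $D=n^{L-1}$.

Let $\rho(u)=\log((1+e^u)/2)$. For $t\in[0,1]$, put $u_v=\log(P_v/Q_v)$, $q_v=\log Q_v$, and $r_v=\rho(u_v)$. Since $(P_c+Q_c)/2=Q_ce^{r_c}$, the recursion becomes

$$u_v=\sum_cs_cr_c,\qquad q_v=\sum_cq_c+\sum_{s_c=-1}r_c.\tag{5}$$

Now, take $t=1$. At the leaves, $u_v=\Lambda z_v$. Since $|\rho-\mathrm{ReLU}|\le\log2$, comparing (2) and (5) gives $|u_v-\Lambda z_v|\le\sum_c(|u_c-\Lambda z_c|+\log2)$. Hence, $|u_v-\Lambda z_v|<T=\Lambda\delta$ for all $v\in V$. The function

$$G_v(x)=P_v(1,x)-Q_v(1,x)$$

has the sign of $u_v(1,x)$, so it has the sign of $z_v(x)$ whenever $|z_v(x)|\ge\delta$. By compactness, there is a $\kappa>0$ such that

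$$\operatorname{sign}(z_v(x))\,G_v(x)\ge2\kappa\quad\text{for all }v\in V\text{ and }x\in K\text{ with }|z_v(x)|\ge\delta.\tag{6}$$

*Step 3: extrapolation.* Let $\tau$ be the Taylor polynomial of degree $D$ of $y\mapsto\log(1+y)$ at $0$. At a leaf, set $\tilde q_v=0$ and $\tilde r_v=\tau(t(e^{\Lambda z_v}-1)/2)$. At the other nodes of $V$, define $\tilde u_v$ and $\tilde q_v$ from the $\tilde r_c$ and $\tilde q_c$ by (5), and set

$$\tilde r_v=\tau\big((e^{\tilde u_v}-1)/2\big).$$

In the following estimates, $\Lambda$ is fixed and the constants are uniform in $x\in K$. As $t\to0$, the quantities $u_v,q_v,r_v$ are $\mathcal O(t)$. We claim that each quantity with a tilde differs from its counterpart by $\mathcal O(t^{D+1})$. At a leaf, this is Taylor's theorem. If it holds for the children of $v$, then it holds for $\tilde u_v$ and $\tilde q_v$ by linearity. In particular, $\tilde u_v=\mathcal O(t)$, so $\tilde r_v=\rho(\tilde u_v)+\mathcal O(t^{D+1})$. The claim follows because $\rho$ is Lipschitz continuous. Thus, if $v$ is not a leaf,

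$$e^{\tilde q_v+\tilde u_v}-e^{\tilde q_v}=P_v-Q_v+\mathcal O(t^{D+1}).\tag{7}$$

The polynomial $t\mapsto P_v-Q_v$ has degree at most $D$ and vanishes at $0$. For $0<h<1/D$, Lagrange's formula with nodes $0,h,\dots,Dh$ gives its value at $1$ exactly:

$$G_v(x)=\sum_{j=1}^D\lambda_j\,(P_v-Q_v)(jh,x),\qquad\lambda_j=\prod_{\substack{0\le i\le D\\ i\ne j}}\frac{1-ih}{(j-i)h}=\mathcal O(h^{-D}).$$

By (7), the function

$$\tilde G_v(x)=\sum_{j=1}^D\lambda_j\left(e^{\tilde q_v+\tilde u_v}-e^{\tilde q_v}\right)(jh,x)$$

satisfies $\tilde G_v=G_v+\mathcal O(h)$ on $K$. At the leaves, let $\tilde G_v=G_v=e^{\Lambda z_v}-1$. Fix $h$ so small that $|\tilde G_v-G_v|<\kappa/2$ on $K$ for all $v\in V$.

*Step 4: the first $L$ layers.* We build an exponential network in which the following quantities are affine functions of the output of hidden layer $\ell$:

- the input $x$;
- the $\tilde G_v$ for all $v$ of level at most $\ell$;
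- the $\tilde r_v$ and $\tilde q_v$ at $t=h,\dots,Dh$ for all $v$ of level $\ell$.

The first layer copies $x$ and has the neurons $e^{i\Lambda z_v}$, $1\le i\le D$, for each leaf $v$. This suffices because $\tilde r_v$ is a polynomial of degree at most $D$ in $e^{\Lambda z_v}$.

Let $2\le\ell\le L$, let $v$ have level $\ell$, and let $t\in\{h,\dots,Dh\}$. By (5), both $\tilde u_v$ and $\tilde q_v$ are affine in the output of layer $\ell-1$. We give layer $\ell$ the $D+3$ neurons

$$e^{\tilde u_v},\ e^{2\tilde u_v},\ \dots,\ e^{D\tilde u_v},\qquad e^{\tilde q_v+\tilde u_v},\qquad e^{\tilde q_v},\qquad\tilde q_v$$

for each such $v$ and $t$. These provide $\tilde r_v$, $\tilde G_v$, and $\tilde q_v$. At most $N+T$ further neurons copy $x$ and the earlier $\tilde G_v$. There are $n^L$ leaves and at most $D$ nodes on each higher level. Since $n\ge2$, every layer has at most

$$\max\{n^LD,\ D^2(D+3)\}+N+T\le n^{3L-1}+3n^L\le3n^{3L-1}$$

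neurons. Replace this exponential network by a sufficiently close σ-network of the same architecture. On $K$, it provides $x$ as accurately as we wish, along with functions $G_v'$ satisfying $|G'_v-G_v|<\kappa$.

*Step 5: the last two layers.* Layer $L+1$ passes on $x$ as accurately as we wish and has the neurons $\gamma_v=\sigma(\mu G_v')$, $v\in V$. It has at most $N+T$ neurons. We check that (3) holds on $K$ for large $\mu$. Clearly, $|\gamma_v|\le C$. If $|z_v|<\delta$, then $|\gamma_vz_v-\mathrm{ReLU}(z_v)|\le(C+1)\delta\le2C\delta$. If $|z_v|\ge\delta$, then $\operatorname{sign}(z_v)G'_v\ge\kappa$ by (6). On this part of $K$, the function $\gamma_v$ therefore converges uniformly to $\mathbf 1_{(0,\infty)}(z_v)$ as $\mu\to\infty$. As $z_v$ is bounded on $K$, this proves (3).

Finally, $\Phi$ is a sum of $n^L$ products of $L+1$ affine functions of $(x,\gamma)$. By (1), one hidden σ-layer with at most $2^{L+1}n^L\le2n^{3L-1}$ neurons approximates it arbitrarily well on a compact neighborhood of $K\times[-C,C]^V$. We take this as layer $L+2$. By (4) and the uniform continuity of $\Phi$ on that neighborhood, we can make the error on $K$ smaller than $3C^LT\delta$. Since $\delta$ was arbitrary, Proposition 2 follows. ∎

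*Proof of Theorem 5.* Let $g(x_0,\dots,x_n)=x_0-|x_1|-\dots-|x_n|$, and let $F_0$ be the identity on $\mathbb R$. The function $F_\ell$ splits its $(n+1)^\ell$ arguments into blocks of length $n+1$, applies $g$ to each block, and applies $F_{\ell-1}$ to the results. Both $x$ and $|x|$ are linear combinations of $\mathrm{ReLU}(\pm x)$. Hence, $F=F_L$ has $L$ hidden layers and width $2d$.

*Step 1: restricting polynomials.* Let $W$ be a two-dimensional space of polynomials of degree at most $E$ in at most $d$ variables, among them $x_0,\dots,x_n$. For $s\in\{\pm1\}^n$, let $H_s$ be the hyperplane $x_0=\sum_is_ix_i$. We claim that there are at most $5dE$ vectors $s$ for which a non-zero element of $W$ vanishes on $H_s$.

Take a basis $p,q$ of $W$. For a vector $\xi$, let $\omega_\xi=p\,\partial_\xi q-q\,\partial_\xi p$. The subspace $Z=\{\xi:\omega_\xi\equiv0\}$ is proper because $q/p$ is not constant. Suppose a non-zero element of $W$ vanishes on $H_s$. Then, so do its derivatives along $H_s$, and thus $\omega_\xi$ vanishes on $H_s$ for all $\xi\in H_s$. The hyperplane $H_s$ is spanned by the vectors $e_i+s_ie_0$ and the unit vectors of the variables outside the block. These come from a list of at most $2d$ vectors that does not depend on $s$. Unless $H_s=Z$, the equation of $H_s$ therefore divides one of at most $2d$ fixed non-zero polynomials of degree at most $2E$. This leaves at most $4dE+1\le5dE$ possibilities, as claimed.

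Now, suppose the variables contain several disjoint blocks, and choose $s$ independently and uniformly for each. Let $H$ be the intersection of the resulting hyperplanes. Eliminating the variables $x_0$ one block at a time, we find that the restriction of $W$ to $H$ fails to be injective with probability at most $5d^2E\,2^{-n}$.

*Step 2: freezing two layers at a time.* Let $\psi_m\to F$ pointwise on $(-1,1)^d$, where the $\psi_m$ share an architecture with $M$ hidden neurons and fewer than $2L$ hidden layers. Suppose $M<2^{n/(2L)}/(5(n+1))$, and let $E=(2M)^{2L-1}$. Then,

$$2M\cdot5d^2E=5\big(2M(n+1)\big)^{2L}<2^n.\tag{8}$$

We regard the output as the pre-activation of one more neuron, so that there are at most $2L$ layers. Missing layers are considered empty.

Suppose the pre-activations of one layer are $p_i/q$ on some set, with polynomials $p_i$ and $q>0$ of degree at most $e$. Since

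$$\sigma_0(p_i/q)=\mathbf 1_{(0,\infty)}(p_i)+\frac{q^2}{q^2+p_i^2},$$

each pre-activation of the next layer has the form $p'/q'+c_\pi$. Here, $p'$ and $q'=\prod_i(q^2+p_i^2)>0$ have degree at most $2Me$, and the number $c_\pi$ depends on $x$ only through the pattern $\pi$ of signs of the $p_i(x)$. We start from degree $1$ in the first layer, so all degrees that occur below are at most $E$.

We show the following for $k=0,\dots,L$. After passing to a subsequence, there are an open set $U_k\subseteq(-1,1)^d$ and a surjective linear map $B_k\colon\mathbb R^d\to\mathbb R^{(n+1)^{L-k}}$ such that

(a) $0\in B_k(U_k)$, and $F=F_{L-k}\circ B_k$ on $U_k$;

(b) for each $m$, every pre-activation in the first $2k$ layers of $\psi_m$ has constant sign on $U_k$, where zero counts as a sign.

For $k=0$, take the open cube and the identity. Suppose (a) and (b) hold for some $k<L$. Choose linear coordinates in which $B_k$ is a coordinate projection, and denote the blocks of arguments of $F_{L-k}$ by $(x_{b,0},\dots,x_{b,n})$.

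Consider a neuron $j$ in layer $2k+1$ or $2k+2$. On $U_k$, its pre-activation in $\psi_m$ has the sign of a polynomial $p_{j,m}+c_{j,m,\pi}\,q_{j,m}$, where $\pi$ is the sign pattern of layer $2k+1$ at the given point. For neurons in layer $2k+1$, we take $c_{j,m,\pi}=0$. Pick a two-dimensional space $W_{j,m}$ of polynomials of degree at most $E$ that contains $p_{j,m}$ and $q_{j,m}$. By compactness of the Grassmannian, we may assume that $W_{j,m}$ converges to a two-dimensional space $W_j$. For each of the finitely many pairs $(j,\pi)$, we may also assume one of two alternatives. Either $p_{j,m}+c_{j,m,\pi}\,q_{j,m}$ is zero for all $m$, or it converges after division by its norm to a non-zero $f_{j,\pi}\in W_j$.

There are at most $M+1\le2M$ such neurons. By Step 1 and (8), we can choose signs $s_{b,i}$ such that every $W_j$ restricts injectively to

$$H=\Big\{x:\ x_{b,0}=\sum_{i=1}^ns_{b,i}x_{b,i}\text{ for all }b\Big\}.$$

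The points of $H\cap U_k$ with $s_{b,i}x_{b,i}>0$ for all $b$ and all $i\ge1$ form a relatively open subset of $H$. It is non-empty because $U_k$ contains a point at which all block coordinates vanish. No $f_{j,\pi}$ vanishes identically on $H$, so this subset contains a point $y$ at which none of them vanishes. Let $U_{k+1}\subseteq U_k$ be an open ball around $y$ on whose closure the $f_{j,\pi}$ have no zeros and the $s_{b,i}x_{b,i}$ stay positive.

For large $m$, all polynomials $p_{j,m}+c_{j,m,\pi}\,q_{j,m}$ have constant sign on $U_{k+1}$. In particular, the sign pattern of layer $2k+1$ is constant there, and then so is that of layer $2k+2$. This is (b) for $k+1$. Property (a) holds with $B_{k+1}x=(x_{b,0}-\sum_is_{b,i}x_{b,i})_b$, since $B_{k+1}y=0$.

For $k=L$, property (a) shows that $F$ takes positive and negative values on $U_L$. By (b), no $\psi_m$ in the subsequence does. This contradicts pointwise convergence. ∎
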